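# The computational threshold for hard spheres in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-sphere model describes a gas of equal balls that may not overlap. We study the approximation of its grand-canonical partition function in dimension $d$. Friedrich, Göbel, Krejca and Pappik gave a polynomial-time algorithm for cubes at fugacity $\lambda<\mathrm e/2^d$, and later work reached $\lambda=(\sqrt{\mathrm e/8}+o(1))^d$. We determine the optimal base of the exponential for containers that are unions of boxes: it is $\sqrt{3/8}$. For every smaller base and all large $d$, we give a randomized algorithm whose runtime is polynomial in the volume, the dimension and the inverse error. For every larger base, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$.

The algorithm rests on an uncertainty principle for sets in which few pairs of points conflict. The lower bound rests on two sets that conflict exponentially more with each other than with themselves.

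## 1 Introduction

Hard spheres are the simplest model of a fluid in continuous space. The particles are balls of volume $1$ and radius $r$, their centers lie in a region $\mathbb V\subset\mathbb R^d$, and they interact only by excluding each other. At fugacity $\lambda$, the *Gibbs distribution* is a Poisson process of intensity $\lambda$ on $\mathbb V$, conditioned on the absence of overlaps. Its *partition function* is
$$Z(\mathbb V,\lambda)=\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{\mathbb V^k}\prod_{i<j}\mathbf 1\{|x_i-x_j|\ge 2r\}\,\mathrm dx .$$
A *container* is a finite union of disjoint axis-parallel boxes with rational corners, given as a list. The basic example is the cube $[0,\ell)^d$. We write $N=\lambda\operatorname{vol}(\mathbb V)$. A *randomized $\varepsilon$-approximation* is correct up to a factor $1\pm\varepsilon$ with probability at least $3/4$.

Friedrich, Göbel, Krejca and Pappik [7] computed such an approximation for cubes with $\lambda\le(1-\delta)\mathrm e/2^d$, in time polynomial in $\operatorname{vol}(\mathbb V)^{1/\delta^2}$ and $1/\varepsilon$. Their bound is the tree threshold of a discretization, and they asked whether its structure permits more. Michelen and Perkins [16] improved the runtime and slightly enlarged the range. Kuchukova, Vempala and Zhang [15] covered the same range with birth–death dynamics.

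The largest range in the literature is due to Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [9], who build on a spectral gap of Kondratiev, Kuna and Ohlerich [14]. It ends at the *spectral threshold* $\lambda_{\rm spec}=(\sqrt{\mathrm e/8}+o(1))^d$, where $\sqrt{\mathrm e/8}\approx0.5829$. We raise the base to $\sqrt{3/8}\approx0.6124$ and show that it cannot be raised further.

**Theorem 1.** *For every $b<\sqrt{3/8}$ there is a $d_0$ such that the following holds. For all $d\ge d_0$, all $\lambda\le b^d$, every container $\mathbb V\subset\mathbb R^d$ and all $\varepsilon\in(0,1]$, a randomized $\varepsilon$-approximation of $Z(\mathbb V,\lambda)$ is computable in time polynomial in the input length, $N$ and $1/\varepsilon$. The polynomial depends on neither $b$ nor $d$.*

**Theorem 2.** *Let $b>\sqrt{3/8}$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm approximates $Z(\mathbb V,b^d)$ within a factor $2$, for all large $d$ and all containers, in time polynomial in the input length, $N$ and $2^d$.*

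Theorem 1 exceeds $\lambda_{\rm spec}$ by a factor $(3/\mathrm e-o(1))^{d/2}$. Together, the theorems are an analogue, on the exponential scale, of the computational transition for the hard-core model found by Weitz [21] and Sly [19]. Note that $d$ is part of the input in Theorem 2, and that its instances are not cubes.

We now describe the three ingredients and their origins.

### 1.1 Birth–death dynamics and the free set

Rescale space so that two centers *conflict* if their distance is less than $\sqrt d$. Let $B_x$ be the open ball of radius $\sqrt d$ around $x$, and let $\nu$ be Lebesgue measure divided by $\operatorname{vol}(B_x)$. Relative to $\nu$, the fugacity becomes the *activity* $a=2^d\lambda$, and the threshold becomes $(3/2)^{d/2}$. The *mass* of a set $S$ is $a\nu(S)$, so $\mathbb V$ has mass $N$.

The *free set* of a configuration $X$ in a region $\Lambda$ is $\Phi=\Lambda\setminus\bigcup_{x\in X}B_x$. In the *birth–death dynamics*, points appear in $\Phi$ with intensity $a\nu$, and each point disappears at rate $1$.

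Let $f$ be the operator that averages a function over $B_x$. The criterion of [14] asks that $af$ be bounded below by a constant greater than $-1$. We ask for control only on the free set, and only on average.

**Condition 3.** There are a bounded operator $H\succeq0$ with $f+H\succeq0$ and a bounded, piecewise continuous function $\chi\ge0$ with $\int_0^{a_*}\chi\le1/8$ such that
$$\mathrm E\langle g\mathbf 1_\Phi,Hg\mathbf 1_\Phi\rangle\le\chi(a)\,\mathrm E\|g\mathbf 1_\Phi\|^2$$
for all $g\in L^2$, under the Gibbs distribution on every measurable $\Lambda\subseteq\mathbb V$ at every activity $a\le a_*$.

**Theorem 4.** *Under Condition 3, the birth–death dynamics have spectral gap at least $1/2$ for all measurable $\Lambda\subseteq\mathbb V$ and $a\le a_*$.*

The proof uses the negative-fields localization of Chen and Eldan [5], which was carried to the continuum in [15], and its trickle-down equation [2, 4]. Comparing with an operator instead of a scalar follows the idea of matrix trickle-down [1].

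### 1.2 An uncertainty principle for sparse sets

We take for $H$ an envelope of the high-frequency part of $f$, defined in Section 2.2. Its norm is $(2/\mathrm e+o(1))^{d/2}$, which corresponds to $\lambda_{\rm spec}$. Free sets contain few conflicting pairs, and on such sets $H$ is much smaller. Write $\|K\|_\Phi=\|\mathbf 1_\Phi K\mathbf 1_\Phi\|$.

**Theorem 5.** *For every $\eta>0$ there is a $\gamma>0$ such that, for all large $d$ and every measurable subset $\Phi$ of a flat $d$-dimensional torus,*
$$\|H\|_\Phi\le\max\{(2/3+\eta)^{d/2},\ \mathrm e^{-\gamma d}\|f\|_\Phi\}.$$

If $\|H\|_\Phi$ is large, a band-limited function concentrates on $\Phi$. From this function we build a diffusion that leaves $\Phi$ and returns to it, and its endpoints give many pairs in $\Phi$. The difficulty is that these pairs may be too far apart to conflict. We therefore vary the noise while keeping all marginals fixed, and show by analytic continuation that the distance cannot jump.

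### 1.3 Competing sets

For Theorem 2 we need two sets whose cross conflicts dominate the internal conflicts of both. Two concentric shells of squared radius slightly below $3d/4$ almost work. However, their cross conflicts dominate only the geometric mean of the internal ones. We remove the imbalance by a rapid oscillation in a small fraction of the coordinates. At frequency $\omega$, its useful effect is at least $\mathrm e^{-O(\omega)}$, whereas its side effects are $\mathrm e^{-\Omega(\omega^2)}$.

### 1.4 Outlook

We do not compute $d_0$, and we claim no improvement in small dimensions. It remains open whether Theorem 2 holds in each fixed large dimension. It is also open whether cubes stay tractable above the threshold. An algorithm for them that is uniform in $d$ would have to use their shape.

## 2 Preliminaries

### 2.1 Gibbs distributions

When the activity is clear, we write $Z(\Lambda)$. A point $y\in\Lambda$ is free with probability
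$$q(y)=Z(\Lambda\setminus B_y)/Z(\Lambda)\ge\mathrm e^{-a}.$$
Given that $y$ is free, $X$ has the Gibbs distribution on $\Lambda\setminus B_y$. For bounded $F$ and $g$, the defining series gives
$$\partial_a\mathrm E_\Lambda F=\int_\Lambda q\,\nabla F\,\mathrm d\nu,\qquad \operatorname{Cov}\Big(F,\sum_{x\in X}g(x)\Big)=a\int_\Lambda q\,g\,\nabla F\,\mathrm d\nu, \tag{1}$$
where $\nabla F(y)=\mathrm E_{\Lambda\setminus B_y}F(X\cup y)-\mathrm E_\Lambda F(X)$.

### 2.2 Fourier multipliers

We place $\mathbb V$ in a torus so large that no conflict wraps around. For $0<s\le1$ let
$$f_sg(x)=\int_{|w|^2<sd}g(x+w)\,\nu(\mathrm dw),$$
so that $f=f_1$. At frequency $\xi$, with $k=\sqrt d\,|\xi|$, this operator has the multiplier
$$s^{d/4}\,\Gamma(\tfrac d2+1)\,(2/k)^{d/2}J_{d/2}(\sqrt s\,k).$$
Let $H$ have the multiplier $\Gamma(\frac d2+1)(2/k)^{d/2}\mathbf 1\{k\ge d/2\}$. In terms of $\kappa=4|\xi|^2/d$, this is $C_d\kappa^{-d/4}\mathbf 1\{\kappa\ge1\}$ with $C_d=(2/\mathrm e)^{d/2}\mathrm e^{o(d)}$.

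The Bessel function $J_{d/2}$ is bounded by $1$ in absolute value, and it is nonnegative and increasing on $[0,d/2]$ [20]. Hence
$$f+H\succeq0,\qquad f_s\preceq s^{d/4}(f+2H). \tag{2}$$

### 2.3 Flows

Let $P_h$ be convolution with the Gaussian of variance $h$ per coordinate. A *flow* on $[0,T]$ consists of positive probability densities $\mu_\tau$ on a torus and vector fields $v_\tau$ with $\partial_\tau\mu+\operatorname{div}(\mu v)=0$. Both are smooth on each of finitely many time intervals, and $\mu$ is continuous in time. We put
$$u=\tfrac12\nabla\ln\mu,\qquad \operatorname{div}_\mu F=\operatorname{div}F+2u\cdot F,\qquad [F]^2=\int_0^T\!\!\int|F|^2\,\mathrm d\mu_\tau\,\mathrm d\tau .$$
For each smooth *noise level* $\sigma\colon[0,T]\to(0,1]$, the diffusion
$$\mathrm dM=(v+\sigma u)\,\mathrm d\tau+\sqrt\sigma\,\mathrm dW,\qquad M_0\sim\mu_0, \tag{3}$$
has the marginals $\mu_\tau$. Its time reversal has drift $-v+\sigma u$ (Nelson [17]). Time integrals of fields are taken along $M$.

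The next bound is of Kipnis–Varadhan type [12].

**Lemma 6.** $\mathrm E\big(\int_0^T\operatorname{div}_\mu F\,\mathrm d\tau\big)^2\le4[F]^2/\min\sigma$.

*Proof.* Solve $\partial_\tau w+v\cdot\nabla w+\frac\sigma2\operatorname{div}_\mu\nabla w=-\operatorname{div}_\mu F$ with $w_T=0$. By Itô's formula, the left side of the claim equals $S=\int w_0^2\,\mathrm d\mu_0+[\sqrt\sigma\nabla w]^2$. Moreover,
$$\partial_\tau\int w^2\,\mathrm d\mu=\int(\sigma|\nabla w|^2+2F\cdot\nabla w)\,\mathrm d\mu .$$
Integrating over time gives $S\le2[F][\nabla w]\le2[F]\sqrt{S/\min\sigma}$. ∎

## 3 Spectral gap of birth–death dynamics

*Proof of Theorem 4.* Condition 3 passes to subsets, so it suffices to treat $\mathbb V$. For a conflict-free $Y\subset\mathbb V$, let $X$ have the Gibbs distribution on $\Lambda_Y=\mathbb V\setminus\bigcup_{y\in Y}B_y$. We evaluate observables at $Y\cup X$. For functions of $(Y,a)$, define
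$$\mathcal DG=\partial_aG-\int_{\Lambda_Y}q(y)\big(G(Y\cup y,a)-G(Y,a)\big)\,\nu(\mathrm dy).$$
By (1), every bounded observable $F$ satisfies
$$\mathcal D\,\mathrm EF=0,\qquad\mathcal D\operatorname{Var}F=\int q\,(\nabla F)^2\,\mathrm d\nu. \tag{4}$$

Consider the quadratic forms
$$Q(g)=\mathrm E\|g\mathbf 1_\Phi\|^2=\int qg^2\,\mathrm d\nu,\qquad K(g)=\mathrm E\langle g\mathbf 1_\Phi,Hg\mathbf 1_\Phi\rangle,$$
$$\Psi(g)=\operatorname{Var}\Big(\int_\Phi g\,\mathrm d\nu\Big)-\mathrm E\langle g\mathbf 1_\Phi,fg\mathbf 1_\Phi\rangle .$$
We use the same letters for their operators. The kernel of $\Psi$ is $\Pr[x,y\in\Phi]\mathbf 1\{x\notin B_y\}-q(x)q(y)$. Therefore $\Psi g=q\,\nabla(\int_\Phi g\,\mathrm d\nu)$. By (4) and (1),
$$\mathcal DK=0,\qquad\mathcal D\Psi(g)=\int\frac{(\Psi g)^2}q\,\mathrm d\nu,\qquad\operatorname{Var}\sum_{x\in X}g(x)=aQ(g)+a^2\Psi(g).$$

**Claim 1.** *We have $\Psi\preceq2\chi(a)Q$.*

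Let $m(a)=1+8\int_0^a\chi\in[1,2]$ and $S=mK-\Psi$. At $a=0$, the operator $S$ is a restriction of $f+H$, so it is positive semidefinite. From $0\preceq K\preceq\chi Q$ we get $\int(Kg)^2/q\le\chi K(g)$. Since $m'\ge2m^2\chi$,
$$\mathcal DS(g)\ge m'K(g)-2m^2\int\frac{(Kg)^2}q-2\int\frac{(Sg)^2}q\ge-2\mathrm e^{a}\|Sg\|^2 .$$

Let $\epsilon(a)\ge0$ be the least number with $S\succeq-\epsilon(a)$ for all $Y$. For $\|g\|=1$, the spectral theorem gives $\|Sg\|^2\le\|S\|(S(g)+2\epsilon)$. Thus, with constants $C,C'$ independent of $Y$, $a$ and $g$,
$$\partial_aS(g)\ge-\Big(C+\int q\,\mathrm d\nu\Big)S(g)-C'\epsilon(a).$$
Integrating yields $\epsilon(a)\le C'\int_0^a\epsilon$. Hence $\epsilon=0$, and $\Psi\preceq2K\preceq2\chi Q$.

**Claim 2.** *Let $\mathcal E=\mathrm E\int_\Phi\big(F(Y\cup X\cup x)-F(Y\cup X)\big)^2\nu(\mathrm dx)$. Then $\operatorname{Var}F\le2a\mathcal E$.*

Apply (1) with $g=\nabla F$. By Cauchy–Schwarz and Claim 1,
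$$a\int q(\nabla F)^2\,\mathrm d\nu\le(1+2a\chi)\operatorname{Var}F .$$
By (4), the function $G=a^{-1}\exp(-2\int_0^a\chi)\operatorname{Var}F-\mathcal E$ therefore satisfies $\mathcal DG\le0$. It tends to $0$ as $a\to0$.

The size of $Y$ is bounded, so we may use downward induction on it. If $G(Y\cup y,\cdot)\le0$ for all $y$, then $\partial_aG\le-G\int q\,\mathrm d\nu$, which gives $G(Y,\cdot)\le0$. Thus $\operatorname{Var}F\le\mathrm e^{1/4}a\mathcal E$.

For $Y=\emptyset$, the quantity $a\mathcal E$ is the Dirichlet form of the dynamics, which proves the theorem. ∎

## 4 Bounding high frequencies on sparse sets

In this section, norms and densities refer to Lebesgue measure on a torus. Theorem 5 will follow from the next lemma.

**Lemma 7.** *For every $\beta_*\in(0,\ln3-1)$ there is a $\gamma>0$ such that the following holds for large $d$. Let $0<\phi\le U$ be smooth, with $\Delta U\ge-\frac d4U$ and $\|\phi\|^2=\mathrm e^{-\beta d/2}\|U\|^2$ for some $\beta\le\beta_*$. Then some $s\in(0,1]$ satisfies*
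$$\langle\phi,f_s\phi\rangle>s^{d/4}(2/\mathrm e)^{d/2}\mathrm e^{-\beta d/2+\gamma d}\,\|\phi\|^2 . \tag{5}$$

We consider a sequence of pairs $(\phi,U)$ as in the lemma, with $\|U\|=1$ and $d\to\infty$. Constants do not depend on $d$, and *whp* means with probability tending to $1$. A flow is *admissible* if $[u]^2+[v]^2=O(d)$ and $\mu_0\le O(1)\,\phi^2/\|\phi\|^2$.

### 4.1 Pairs of endpoints

Given a flow and a noise level, sample two copies of (3) that share $M_T$ and are conditionally independent given $M_T$. Lift them to $\mathbb R^d$ with a common endpoint, and let $X,X'$ be their starting points. Define
$$L=\frac{|X-X'|^2}d,\qquad t=2\int_0^T\sigma\,\mathrm d\tau,\qquad\mathcal A=\frac2d\int_0^T\Big(\sigma|u|^2+\frac{|v|^2}\sigma\Big)\mathrm d\tau .$$
We always have $T<1$, so $t<2$.

**Lemma 8.** *Suppose that (5) fails for all $s\in(0,1]$, that the flow is admissible, and that whp*
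$$\mathcal A\le\beta+1/t+\ln(t/2)-\gamma_0 . \tag{6}$$
*If $\delta\in(0,1]$ satisfies $2\gamma+\delta(1/t-1/2)<\gamma_0$, then whp $L\notin[1-\delta,1]$.*

*Proof.* Compare (3) with Brownian motion of variance rate $\sigma$, started from Lebesgue measure. Girsanov's theorem, applied forwards and backwards, gives two expressions for the density:
$$\mu_0(M_0)\exp\Big(\int\frac{|\sigma u+v|^2}{2\sigma}+\Xi\Big)=\mu_T(M_T)\exp\Big(\int\frac{|\sigma u-v|^2}{2\sigma}+\Xi'\Big).$$
Here $\Xi,\Xi'$ are stochastic integrals of variance $O(d)$. Taking the geometric mean shows that the density is whp $\sqrt{\mu_0(M_0)\mu_T(M_T)}\,\mathrm e^{d\mathcal A/4+o(d)}$.

Gluing the two copies multiplies their densities and divides by $\mu_T(M_T)$. Under the glued reference measure, $X'-X$ is Gaussian with variance $t$ per coordinate. Also, $\operatorname{vol}(B_0)=(2\pi\mathrm e)^{d/2}\mathrm e^{o(d)}$. Let $\bar{\mathcal A}$ be the right side of (6). Outside a single event of probability $o(1)$, the probability of $s-1/d\le L\le s$ is therefore at most
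$$\mathrm e^{d\bar{\mathcal A}/2+o(d)}\Big(\frac{\mathrm e}t\Big)^{d/2}\mathrm e^{-sd/2t}\,\frac{\langle\phi,f_s\phi\rangle}{\|\phi\|^2}\le\exp\Big(\frac d2\Big(2\gamma-\gamma_0+\frac{1-s}t+\frac{\ln s}2+o(1)\Big)\Big).$$
As $\ln s\le s-1$, this is exponentially small for $s\ge1-\delta$. Sum over $O(d)$ values of $s$. ∎

From now on we use the noise levels
$$\sigma_\vartheta(\tau)=\frac{y^2}{y^2+\vartheta},\qquad y=y(\tau)=\frac{1-\tau}2,\qquad0<\vartheta\le25 .$$

**Lemma 9.** *Fix $\delta\in(0,1)$. Suppose that whp $L\notin[1-\delta,1]$ for each $\vartheta$, and that whp $L>1$ for each sufficiently small $\vartheta$. Then whp $L>1$ for $\vartheta=25$.*

*Proof.* For $\omega\in\mathbb R^d$, the function $g^\omega_\tau(x)=\mathrm E[\mathrm e^{i\omega\cdot M_0}\mid M_\tau=x]$ is a periodic function times $\mathrm e^{i\omega\cdot x}$. It solves
$$\partial_\tau g=-v\cdot\nabla g+\tfrac\sigma2\operatorname{div}_\mu\nabla g .$$
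For complex $\vartheta$ with $\operatorname{Re}\vartheta>0$ we have $\operatorname{Re}\sigma_\vartheta>0$. The equation then remains parabolic, and its solution is holomorphic in $\vartheta$. Moreover,
$$\partial_\tau\int|g|^2\,\mathrm d\mu=-\operatorname{Re}\sigma\int|\nabla g|^2\,\mathrm d\mu\le0 .$$
For real $\vartheta$ we have $\mathrm E\,\mathrm e^{i\omega\cdot(X-X')}=\int g_T^\omega g_T^{-\omega}\,\mathrm d\mu_T$. Average this over a Gaussian $\omega$. It follows that, for each $k>0$, the function $\mathrm E\,\mathrm e^{-kL}$ extends holomorphically to the right half-plane with modulus at most $1$.

Let $\vartheta_*\le25$ be maximal such that whp $L>1$ for each $\vartheta<\vartheta_*$. By Montel's theorem, the extensions have subsequential limits as $d\to\infty$. Each limit has modulus at most $\mathrm e^{-k}$ on the slit $[\vartheta_*/2,\vartheta_*]$.

The harmonic measure of this slit in the slit half-plane is at least $1-\delta/2$ in a neighborhood of $\vartheta_*$, and this neighborhood does not depend on $k$. For real $\vartheta$ in it, the two-constants theorem gives $\limsup\mathrm E\,\mathrm e^{-kL}\le\mathrm e^{-k(1-\delta/2)}$. Hence
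$$\limsup\Pr[L\le1-\delta]\le\mathrm e^{-k\delta/2}\quad\text{for every }k .$$
By the first hypothesis, whp $L>1$ for all $\vartheta\le25$ in the neighborhood. Thus $\vartheta_*=25$, and the conclusion holds there. ∎

### 4.2 Constructing the flow

**Lemma 10.** *There is a $\gamma_0>0$, depending only on $\beta_*$, with the following property. For every $T<1$ sufficiently close to $1$, there is an admissible flow such that (6) holds whp for each $\vartheta\in(0,25]$, and whp $L<1$ for $\vartheta=25$.*

*Proof.* Let $G(z)=\ln\frac{1+z}{1-z}-2z$. Then $G'(z)=2z^2/(1-z^2)$ and $G(1/2)=\ln3-1$. Fix $z_0<1/2$ with $G(z_0)>\beta_*$, and put $z=z(\tau)=z_0-\tau/2$. Note that $z<y$. Let $n$ be a large constant, chosen last, and let $\tau_j=2z_0j/n$.

Let $V=\nabla\ln U$. We start from the diffusion $\mathrm dM=V\,\mathrm d\tau+\mathrm dW$ with initial density $\phi^2/\|\phi\|^2$. Write its marginals as $\rho_\tau U^2$, and set $R_\tau=\frac2d\ln\rho_\tau(M_\tau)$.

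A *reweighting* multiplies the law of this diffusion by smooth positive functions of finitely many $M_\tau$, such that the resulting density is $O(1)$. By Doob's transform, a reweighting is a diffusion with unit noise. It therefore defines a flow, in which $u+v$ is its drift.

**Claim 1.** *The flow of a reweighting is admissible. For each noise level, all $\tau<\tau'$, and each bounded, piecewise smooth $w(\tau)\ge0$, it satisfies*
$$\frac4d\int_\tau^{\tau'}|v|^2=R_\tau-R_{\tau'}+o(1),\qquad\frac4d\int w|u|^2\le\int w\Big(1+\frac4d|v|^2\Big)+o(1), \tag{7}$$
*where the errors tend to $0$ in $L^1$.*

Before reweighting, the fields are $v^0=-\frac12\nabla\ln\rho$ and $u^0=V-v^0$. The relative entropy $\int\rho\ln\rho\;U^2$ starts at no more than $\beta d/2$ and decreases at rate $2\mathrm E|v^0|^2$. Hence $[v^0]^2=O(d)$, also after reweighting.

The reweighting has relative entropy $O(1)$. Girsanov's theorem in both time directions thus gives $[u-u^0]+[v-v^0]=O(1)$. In particular, $[u-V+v]=O(1)$. Next,
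$$|u|^2-|u-V|^2=\operatorname{div}_\mu V-\Delta U/U\le\operatorname{div}_\mu V+d/4 .$$
Taking expectations shows $[u]^2=O(d)$, and hence $[V]^2=O(d)$. Lemma 6 now gives the inequality in (7). The equality follows from Lemma 6 and Itô's formula, which reads
$$\mathrm d\ln\rho=\big(-2v\cdot v^0+2(u-u^0)\cdot v^0-(1+\sigma)\operatorname{div}_\mu v^0\big)\mathrm d\tau-2\sqrt\sigma\,v^0\cdot\mathrm dW .$$

**Claim 2.** *There are a time $\tau_*\le2z_0$ and a reweighting with the following properties, where $z_*=z(\tau_*)$ and $\alpha=1-z_*^2-1/n$.*

- *Whp, $R_{\tau_j}\le G(z(\tau_j))$ for all $\tau_j<\tau_*$, and $R_{\tau_*}\ge G(z_*)-O(1/n)$.*
- *The function $A=\sqrt{\mu_{\tau_*}}$ satisfies $\Delta A\ge-\frac d{4\alpha}A$.*

Consider the inequality $R_{\tau_j}\ge G(z(\tau_j))-1/n$. It fails for $j=0$, since $R_0\le\beta$. It holds whp for $j=n$, since $\Pr[R_\tau<-1/n]\le\mathrm e^{-d/2n}$. So there is a $J$ such that, with probability at least $1/2n$, it first holds at $j=J+1$.

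Condition on this event. It is an intersection of single-time events. We replace their indicators by smooth functions with values in $(0,1]$, so close to them that the error is negligible. This gives a reweighting.

Taking expectations in (7) over $[\tau_J,\tau_{J+1}]$ yields
$$\frac4d\int\mathrm E|u|^2\,\mathrm d\tau\le\int\frac{\mathrm d\tau}{1-z^2}+o(1).$$
Hence at some interior time $\tau_*$, the function $A_0=\sqrt{\mu_{\tau_*}}$ has $\frac4d\|\nabla A_0\|^2\le1/(1-z_*^2)+o(1)$. By (7), whp $R_{\tau_*}\ge R_{\tau_{J+1}}-o(1)$. This proves the first property.

Now maximize $\frac d{4\alpha}\|A\|^2-\|\nabla A\|^2$ over $A\in H^1$ with $|A|\le A_0$. A nonnegative maximizer exists by compactness. Comparing it with $A_0$ gives $\|A\|^2\ge1/n-o(1)$. Subtracting a small nonnegative test function preserves the constraint, so $\Delta A\ge-\frac d{4\alpha}A$ in the sense of distributions.

Replace $A$ by $\frac12P_hA$ for a tiny $h$. This function is smooth and positive, is at most $A_0$, and satisfies the same differential inequality. Reweighting once more by $(A/A_0)^2(M_{\tau_*})$ gives the second property and preserves the first.

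**The flow.** Up to time $\tau_*$ we use the flow of Claim 2. Afterwards we set $\mu_\tau=P_{h(\tau)}\mu_{\tau_*}$ and $v=-h'u$. Here $h(\tau_*)=0$, and
$$h'=z\ \text{ on }[\tau_*,2z_0],\qquad h'=\zeta y\ \text{ on }[2z_0,T],$$
for a constant $\zeta\in(0,0.1]$ chosen below. Let $y_0=1/2-z_0$. On these two intervals, $\alpha+h+1/n$ equals $1-z^2$ and $1+\zeta(y_0^2-y^2)$, respectively.

**Claim 3.** *For $\tau>\tau_*$ and $\theta=\alpha/(\alpha+h)$,*
$$4|u|^2\le\frac d{\alpha+h}+2(1+\theta^2)\operatorname{div}_\mu u .$$

This is a pointwise form of the Blachman–Stam inequality. Let $p=\mu_{\tau_*}$, and let $k$ be the kernel of $P_h$. Claim 2 gives $|\nabla p|^2/p\le2\Delta p+dp/\alpha$. Directly, $|\nabla k|^2/k=\Delta k+dk/h$. Apply Cauchy–Schwarz to $\nabla\mu=\theta\,\nabla p*k+(1-\theta)\,p*\nabla k$. This gives
$$\frac{|\nabla\mu|^2}\mu\le\theta^2\Big(2\Delta\mu+\frac d\alpha\mu\Big)+2\theta(1-\theta)\Delta\mu+(1-\theta)^2\Big(\Delta\mu+\frac dh\mu\Big).$$
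Since $\Delta\mu/\mu=2\operatorname{div}_\mu u$, the claim follows.

Taking expectations in Claim 3 shows that the whole flow is admissible. By Lemma 6, the divergence term is negligible in time integrals.

**Claim 4.** *The flow satisfies (6) whp.*

The events in Claim 2 concern single times, so they hold whp at every noise level. Let $m$ be the random measure with density $\frac4d|v|^2$ on $[0,\tau_*]$ and $z^2/(1-z^2)$ on $[\tau_*,2z_0]$. By (7) and Claim 2, whp
$$m[0,2z_0]\le\beta+O(1/n),\qquad m[\tau,2z_0]\le G(y(\tau))+O(1/n)\ \text{ for all }\tau .$$
Put
$$w=\frac{(1-\sigma)^2}{2\sigma}=\frac{\vartheta^2}{2y^2(y^2+\vartheta)} .$$
By (7) and Claim 3, the interval $[0,2z_0]$ contributes at most $\frac12\int\sigma+\int(1+w)\,\mathrm dm+O(1/n)$ to $\mathcal A$. The weight $w$ increases with $\tau$ and is bounded on this interval. Up to $O(1/n)$, the tail bound for $m$ therefore gives
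$$\int w\,\mathrm dm\le\int_0^{1/2}w\,G'(y)\,\mathrm dy\le\frac43\vartheta x,\qquad\text{where }x=\int_0^{1/2}\frac{\vartheta\,\mathrm dy}{y^2+\vartheta}.$$

With $\psi=\arctan\frac1{2\sqrt\vartheta}$ we have $x=\sqrt\vartheta\,\psi$ and
$$\psi^2+2x=\psi^2+\psi\cot\psi\ge\sin^2\psi+\cos\psi\ge1 .$$
Thus $\vartheta\le x^2/(1-2x)$. With $t_1=2-4x$, we obtain
$$\frac43\vartheta x\le\frac{4x^3}{3(1-2x)}\le\int_0^x\frac{4r^2\,\mathrm dr}{(1-2r)^2}=\frac1{t_1}+\ln\frac{t_1}2-\frac{t_1}4 .$$

Next let $T\ge1-y_0$, and note that $\sigma\ge y^2/26$. Up to $O(1/n)$, the interval $[2z_0,T]$ contributes at most
$$\frac12\int\frac{\sigma+\zeta^2y^2/\sigma}{1+\zeta(y_0^2-y^2)}\,\mathrm d\tau\le\frac12\int\sigma\,\mathrm d\tau-c\zeta+13\zeta^2,$$
where $c>0$ depends only on $y_0$. Fix $\zeta$ such that $2\gamma_0:=c\zeta-13\zeta^2$ is positive.

The terms $\frac12\int\sigma$ add up to $t/4$. Uniformly in $\vartheta$, the time $t$ is bounded away from $0$ and equals $t_1-O(1-T)$. Taking $T$ close to $1$ and $n$ large proves (6).

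**Claim 5.** *For $\vartheta=25$, whp $L<1$.*

Here $\sigma\le0.01$. The bounds above give $\frac4d\int|v|^2\le0.16$ and $\frac4d\int|u|^2\le2$ whp. The three terms of (3) thus move the path by at most $0.2\sqrt d$, $0.01\sqrt d$ and $0.11\sqrt d$. Hence $L\le0.64^2$. ∎

*Proof of Lemma 7.* Let $\gamma=\gamma_0/8$, and suppose that the lemma fails along a sequence of dimensions. Choose $T$ so close to $1$ that $1/t-1/2<\gamma_0/2$ for small $\vartheta$. Choose $\delta\in(0,1)$ with $\delta/t<\gamma_0/2$ for all $\vartheta\le25$. Take the flow of Lemma 10.

Lemma 8, applied with this $\delta$ and with $\delta=1$, gives both hypotheses of Lemma 9. So whp $L>1$ at $\vartheta=25$, which contradicts Lemma 10. ∎

### 4.3 Bounding the restricted norm

*Proof of Theorem 5.* We may assume that $\eta$ is small and that $S=\|H\|_\Phi>(2/3+\eta)^{d/2}$. Let $\Pi_\kappa$ project onto the frequencies with $|\xi|^2\le\kappa d/4$. With $\kappa_j=\mathrm e^{4j/d}$,
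$$H\preceq C_d\Big(\mathrm e^{-d}+\sum_{j=1}^d\mathrm e^{1-j}\Pi_{\kappa_j}\Big).$$
Hence there are a $\kappa\in[1,\mathrm e^4]$ and a real unit vector $w$ in the range of $\Pi_\kappa$ with
$$\|w\mathbf 1_\Phi\|^2\ge S\,\kappa^{d/4}(\mathrm e/2)^{d/2}\mathrm e^{-o(d)} . \tag{8}$$

Let $w_i=(-4\Delta/\kappa d)^iw$, so that $\|w_i\|\le1$. Define
$$U_0=\sum_{i\ge0}(1-1/d)^i|w_i| .$$
Then $|w|\le U_0$ and $\|U_0\|\le d$. Kato's inequality $\Delta|w_i|\ge-|\Delta w_i|$ gives $\Delta U_0\ge-\frac{\kappa'd}4U_0$, where $\kappa'=\kappa/(1-1/d)$.

For a tiny $h$, put $U=P_hU_0$ and $\phi=P_h(|w|\mathbf 1_\Phi)$. After a dilation by $\sqrt{\kappa'}$, these functions satisfy the hypotheses of Lemma 7 with $\beta_*=-\ln(\mathrm e/3+\eta)$. Undoing the dilation in (5) and using (8), we find an $s\le1$ with
$$\langle\phi,f_s\phi\rangle\ge s^{d/4}\,S\,\mathrm e^{\gamma d-o(d)}\|\phi\|^2 .$$
As $h\to0$, the function $\phi$ converges in $L^2$ to a function supported on $\Phi$. So (2) bounds the left side by $2s^{d/4}(\|f\|_\Phi+2S)\|\phi\|^2$. For large $d$ this gives $S\le\mathrm e^{-\gamma d/2}\|f\|_\Phi$. ∎

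## 5 Hard spheres: approximation below the threshold

### 5.1 Sparsity of the free set

Let $d$ be large and $1\le a\le(3/2)^{d/2}$. As in the occupancy argument of Jenssen, Joos and Perkins [11], we use that a large free neighborhood is rarely empty.

**Lemma 11.** *If $S$ has mass at least $8d$, then two uniform points of $S$ conflict with probability at most $3\mathrm e^{-d/72}$, and $Z(S)\ge8^d$.*

*Proof.* By the Riesz rearrangement inequality, the probability is largest when $S$ is a centered ball. Its squared radius is at least $2d/3$, so each point has squared norm at most $0.6d$ with probability at most $0.9^{d/2}$. If both norms are larger, a conflict requires an angle with cosine above $1/6$. This has probability at most $\mathrm e^{-d/72}$.

The configurations with $d$ points now give $Z(S)\ge\frac{(8d)^d}{d!}(1-3d^2\mathrm e^{-d/72})\ge8^d$. ∎

**Lemma 12.** *For every $\delta\in(0,1/2)$ and all large $d$, Condition 3 holds with $a_*=(3/2-\delta)^{d/2}$ for every bounded $\mathbb V$.*

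*Proof.* For $a<1$ take $\chi=C_d$. Now let $a\ge1$. Call an ordered pair $(x,y)$ of conflicting free points *heavy* if $(\Phi\cap B_y)\setminus B_x$ has mass above $8d$. Call $x\in\Phi$ *bad* if the set of $y$ with $(x,y)$ heavy has $\nu$-measure above $a^{-2}$. Let $\Phi'$ be the set of free points that are not bad.

**Claim 1.** *$\Pr[x\text{ is bad}\mid x\in\Phi]\le a^28^{-d}$.*

Given $x\in\Phi$, the configuration has the Gibbs distribution on $\Lambda\setminus B_x$. Fix $y\in B_x$ and condition further on $X\setminus B_y$. Let $S$ be the part of $(\Lambda\cap B_y)\setminus B_x$ that these points leave free. If $(x,y)$ is heavy, then $S$ has mass above $8d$ and contains no point of $X$. This has probability $1/Z(S)\le8^{-d}$. Markov's inequality proves the claim.

**Claim 2.** *$\|f\|_{\Phi'}\le18d/a$.*

On $\Phi'$, the kernel of heavy pairs has row integrals at most $a^{-2}$ and column integrals at most $1$. It and its transpose thus have norm at most $1/a$.

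The remaining conflicting pairs form a symmetric kernel. Let $S$ be the support of its row at $x$. For every $y\in S$, the pair $(y,x)$ is not heavy, so $S\setminus B_y$ has mass at most $8d$. If $S$ had mass above $16d$, half of its pairs would conflict, contrary to Lemma 11. So this kernel has norm at most $16d/a$, which proves the claim.

Choose $\eta$ with $(3/2-\delta)(2/3+\eta)<1$, and split $g\mathbf 1_\Phi$ into its parts on $\Phi'$ and on $\Phi\setminus\Phi'$. Since $0\preceq H\preceq1$, Theorem 5 and the two claims allow the choice
$$\chi(a)=2(2/3+\eta)^{d/2}+36d\,\mathrm e^{-\gamma d}/a+2a^28^{-d}.$$
Then $\int_0^{a_*}\chi\to0$ as $d\to\infty$. ∎

### 5.2 Approximation bound

*Proof of Theorem 1.* By Lemma 12 and Theorem 4, the dynamics have gap at least $1/2$ on every $\Lambda\subseteq\mathbb V$. The empty configuration has probability at least $\mathrm e^{-N}$. Started there, the dynamics are within total variation distance $\varepsilon'$ of the Gibbs distribution at time $N+2\ln(1/\varepsilon')$.

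We simulate births by proposing uniform points at rate at most $N$ and rejecting those that conflict. Except with negligible probability, this takes polynomially many steps. The proposals are independent and uniform. Hence polynomially many bits per coordinate decide all distance comparisons, again except with negligible probability.

Cut the boxes of $\mathbb V$ into polynomially many boxes $S_1,\dots,S_k$ of mass at most $1$, and let $\Lambda_i=S_1\cup\dots\cup S_i$. The ratio $Z(\Lambda_{i-1})/Z(\Lambda_i)$ is the probability that $S_i$ is empty under the Gibbs distribution on $\Lambda_i$. It is at least $1/\mathrm e$. With $\varepsilon'=\Theta(\varepsilon/k)$ and polynomially many samples, we estimate all ratios within a factor $1\pm\varepsilon/4k$, with probability at least $3/4$. The reciprocal of their product is the required approximation. ∎

## 6 Hard spheres: hardness above the threshold

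### 6.1 Two competing profiles

A *profile* $P$ is a pair of probability densities on $\mathbb R$. We think of them as the distributions of a $1-\theta$ and a $\theta$ fraction of the coordinates. A coupling of two profiles couples both components. Its mutual information, its *cost* $\mathrm E(X-Y)^2$, and the entropy $h(P)$ of a profile are averaged with the weights $1-\theta$ and $\theta$.

Let $I_{PQ}(s)$ be the least mutual information of a coupling of $P$ and $Q$ with cost at most $s$. This function is convex and vanishes for large $s$. It is therefore strictly decreasing where it is positive and finite.

**Lemma 13.** *For every $\delta>0$ there are $\theta$, profiles $A$ and $B$, and numbers $\iota>0$ and $s_1<s_0$ such that $I_{AA},I_{AB},I_{BB}$ are finite near $[s_1,s_0]$ and*

1. $I_{AB}(s_0)<\iota<\min\{I_{AA}(s_0),I_{BB}(s_0)\}$,
2. $I_{AA}(s_1)<\min\{I_{AB}(s_1),I_{BB}(s_1),2\iota\}$,
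3. $\min\{h(A),h(B)\}-\frac12\ln(2\pi\mathrm es_0)-\iota>\frac12\ln\frac23-\delta$.

*Proof.* **First component.** Centered Gaussians of variances $\varrho_1,\varrho_2$ are optimally coupled by a joint Gaussian. At cost $s$, the mutual information is
$$j(\varrho_1,\varrho_2,s)=-\frac12\ln\Big(1-\frac{(\varrho_1+\varrho_2-s)^2}{4\varrho_1\varrho_2}\Big).$$
Fix $\varrho$ slightly below $3/4$, and let $p=4\varrho-1\in(1,2)$. At the point $(\varrho,\varrho,1)$,
$$\partial_1j>0,\qquad\zeta:=-\partial_sj=\frac{p-1}{2p},\qquad\partial_1\partial_2j=\frac{2-p}{p^2},\qquad-\partial_1\partial_sj=\frac1{p^2}. \tag{9}$$

**Second component.** Let $\phi(x)$ be a multiple of $\mathrm e^{-x^2}\cosh x$, and let $\psi=\phi*\mathrm e^{-\zeta x^2}$. Normalize so that $\int\phi\psi=1$. Then $\psi$ is a Gaussian times $\cosh(\zeta x/(1+\zeta))$. The even Schwartz function $\phi\psi\ln\psi$ thus has a complex branch point and is not entire. Consequently there are a constant $C$ and arbitrarily large $\omega$ for which
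$$g=\int\phi\psi\ln\psi\,\cos(\omega x)\,\mathrm dx$$
satisfies $|g|\ge\mathrm e^{-C\omega}$. We let $\omega\to\infty$ along these values, so that $g\to0$. Replacing $\cos$ by $-\cos$ if necessary, we assume $g>0$.

For $\sigma=\pm1$, let $R_\sigma$ be the probability density proportional to $\phi\psi\,(1+\sigma\cos\omega x)$. Put
$$K(x,y)=\frac{\mathrm e^{-\zeta(x-y)^2}}{\psi(x)\psi(y)} .$$
Write $\epsilon$ for quantities of absolute value $\mathrm e^{-\Omega(\omega^2)}$. Gaussian integration gives, for constants $c_0$ and $l_0$,
$$\int K(x,y)R_\sigma(\mathrm dy)=1+\epsilon\ \text{ uniformly in }x,$$
$$\iint(x-y)^2K\,\mathrm dR_\sigma\mathrm dR_\tau=c_0+\epsilon,\qquad\int\ln\psi\,\mathrm dR_\sigma=l_0+\sigma g+\epsilon .$$

Let $I_0=-\zeta c_0-2l_0$. Scale the measure $K\,\mathrm dR_\sigma\mathrm dR_\tau$ by $1-\epsilon$ and fill up its marginals with a product measure. This is a coupling with cost $c_0+\epsilon$ and information at most $I_0-(\sigma+\tau)g+\epsilon$.

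Conversely, let $|t|\le\zeta/2$, and test the Donsker–Varadhan inequality with $\ln K-t(x-y)^2$. It shows that every coupling of cost $c$ has information at least
$$I_0-(\sigma+\tau)g-(\zeta+t)(c-c_0)-O(t^2)+\epsilon, \tag{10}$$
uniformly in $\omega$.

**Combining the components.** Let
$$\eta=\frac{\theta g}{(1-\theta)\partial_1j},\qquad s_0=1-\theta+\theta c_0,\qquad P_\sigma=\big(\mathcal N(0,\varrho+\sigma\eta),R_\sigma\big).$$
Note that $\epsilon=o(\eta^2)$. For $|x|\le2\eta$ we claim that
$$I_{P_\sigma P_\tau}\big(s_0-(1-\theta)x\big)=(1-\theta)\,j(\varrho+\sigma\eta,\varrho+\tau\eta,1-x)+\theta\big(I_0-(\sigma+\tau)g\big)+O(\theta\eta^2)+\epsilon .$$
The upper bound uses the couplings above. For the lower bound, replace $j$ by its tangent at cost $1-x$. Then add (10), with $t=O(\eta)$ chosen so that the two slopes agree.

By the choice of $\eta$, the first-order terms in $\sigma+\tau$ cancel. By (9), the right side equals
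$$J(x)+\frac{1-\theta}{p^2}\Big((2-p)\sigma\tau\eta^2+(\sigma+\tau)\eta x\Big)+O(\theta\eta^2)+o(\eta^2),$$
where $J$ does not depend on $\sigma$ or $\tau$.

Take $A=P_{-1}$, $B=P_{+1}$, $\iota=J(0)$ and $s_1=s_0-(1-\theta)\eta$. The bracket, divided by $\eta^2$, has the following values.

| | $AA$ | $AB$ | $BB$ |
|---|---|---|---|
| $x=0$ | $2-p$ | $p-2$ | $2-p$ |
| $x=\eta$ | $-p$ | $p-2$ | $4-p$ |

Since $1<p<2$ and $j(\varrho,\varrho,1)>0$, items 1 and 2 hold if $\theta$ is small and then $\omega$ is large.

The densities $R_\sigma$ have bounded entropy. Up to $O(\theta)$, the left side of item 3 is therefore
$$\tfrac12\ln\varrho-j(\varrho,\varrho,1)=\tfrac12\ln\big(1-\tfrac1{4\varrho}\big),$$
which tends to $\frac12\ln\frac23$ as $\varrho\to3/4$. ∎

### 6.2 Container representation of a graph

Apply Lemma 13 with $\delta<\ln(2b)-\frac12\ln\frac32$. Rescale space so that the conflict distance is $\sqrt{s_0d}$. The activity is $a=(2b)^d$.

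Let $\Gamma$ be a cubic graph on $m$ vertices. Computing its independence number $\alpha(\Gamma)$ is NP-hard [8]. Put $k=\lceil C_1\ln m\rceil$ and $d=C_2k$, for large integer constants $C_1,C_2$. Below, an error is *small* if it can be made less than any given constant by the choice of these constants and of a mesh.

**The first $d-k$ coordinates.** Approximate the four densities by step densities on a fine grid with bounded support. The approximations can be taken close in quadratic transport distance, with a small loss of entropy. By data processing, this changes the functions $I_{PQ}$ only by a small shift of the argument.

Split the coordinates into two groups in the ratio $1-\theta:\theta$. Let $\mathsf A$ be the union of all grid cubes whose coordinates have, in each group, the rounded frequencies prescribed by $A$. Define $\mathsf B$ likewise. The method of types [6] gives the following facts, up to small errors in the exponents.

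- The volumes of $\mathsf A$ and $\mathsf B$ are $\mathrm e^{h(A)d}$ and $\mathrm e^{h(B)d}$.
- A fraction $\mathrm e^{-I_{PQ}(s)d}$ of the cubes of type $Q$ lies within squared distance $sd$ of any given cube of type $P$.
- This fraction is attained by a single joint type. By mixing with the product coupling, we may take all of its entries positive.

**The last $k$ coordinates.** Choose $z_e\in\{\pm1\}^k$ at random for each edge $e$, and let
$$y_v=\sqrt{\frac{(s_0-s_1)d}{4k}}\ \sum_{e\ni v}z_e .$$
By Hoeffding's inequality, with high probability and up to small errors, $|y_u-y_v|^2/d$ equals $s_0-s_1$ for adjacent vertices and $\frac32(s_0-s_1)$ for all other pairs. The container $\mathbb V$ is the union of the *blocks*
$$\mathsf A_v=\mathsf A\times\big(y_v+[0,t_A)\times[0,1)^{k-1}\big),\qquad\mathsf B_v=\mathsf B\times\big(y_v+[0,t_B)\times[0,1)^{k-1}\big).$$
Rounding the mesh, the side lengths and the $y_v$ to rationals in the original scale causes only small errors. The container consists of $\mathrm e^{O(d)}=m^{O(1)}$ boxes.

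By item 3, we can choose $t_A\le1$ such that $\mathsf A_v$ has mass $n\in[\mathrm e^{\iota d},2\mathrm e^{\iota d}]$. Likewise, $t_B\le1$ can give $\mathsf B_v$ any mass up to $2n$. By items 1 and 2, there are a constant $c>0$ and a number $h_0\in[\mathrm e^{cd},n\mathrm e^{-cd}]$ with the following properties.

- **(P1)** Every point of $\bigcup_v\mathsf A_v$ conflicts with mass at most $\mathrm e^{-cd}$ of this union. The same holds for $\bigcup_v\mathsf B_v$.
- **(P2)** One joint type with positive entries defines a bipartite graph between the cubes of $\mathsf A_v$ and those of $\mathsf B_v$. Adjacent cubes conflict entirely. Each cube is adjacent to at least a fraction $\mathrm e^{cd}/n$ of the other side.
- **(P3)** Let $W(S,S')$ be the $(a\nu)^{\otimes2}$-measure of the conflicting pairs in $S\times S'$. Then $W(\mathsf A_u,\mathsf A_v)\ge h_0\mathrm e^{cd}$ for every edge $uv$. Any other two blocks at distinct vertices have $W\le h_0\mathrm e^{-cd}$.

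The constant $c$ depends only on the gaps in Lemma 13. We may thus take $C_2$ so large that $m\le\mathrm e^{cd/10}$.

### 6.3 Bounding the partition function

**Lemma 14.** *Let $S,S'$ be disjoint, and suppose that every point of $S\cup S'$ conflicts with mass at most $\xi$ of this union. Then*
$$(1-\xi)\,a\nu(S')\le\ln\frac{Z(S\cup S')}{Z(S)}\le a\nu(S'),\qquad(1-2\xi)\,W(S,S')\le\ln\frac{Z(S)Z(S')}{Z(S\cup S')}\le W(S,S').$$

*Proof.* For the first bound, raise the activity on $S'$ from $0$ to $a$. The logarithmic derivative is the integral over $S'$ of the probability of being free. This probability lies in $[1-\xi,1]$, because the intensity of the process is at most $a$.

For the second bound, give each conflict between $S$ and $S'$ the weight $1-t$, for $t\in[0,1]$. The negative logarithmic derivative is the $(a\nu)^{\otimes 2}$-integral, over conflicting pairs, of the expected weight of the interactions between the pair and $X$. This expectation lies in $[1-2\xi,1]$. ∎

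Write $Z_A=Z(\mathsf A_v)$, $Z_B=Z(\mathsf B_v)$ and $h=\ln(Z_A/Z_B)$.

**Lemma 15.** *If $h\in[h_0,2h_0]$, then $\ln Z(\mathbb V)=m\ln Z_B+h\,\alpha(\Gamma)+o(h)$.*

*Proof.* **Lower bound.** Keep the blocks $\mathsf A_v$ on a maximum independent set and the blocks $\mathsf B_v$ elsewhere. By Lemma 14 and (P3), the conflicts between blocks lower $\ln Z$ by at most $m^2h_0\mathrm e^{-cd}=o(h)$.

**Upper bound.** By (P1) and Lemma 14, the block $\mathsf B_v$ has mass $(1+O(\mathrm e^{-cd}))n$. We classify the configurations on $\mathsf A_v\cup\mathsf B_v$ by fingerprints, as in the method of Kleitman and Winston [13] and Sapozhenko [18].

Go through the occupied cubes of $\mathsf B_v$ in a fixed order. Select a cube if at least a $d^{-2}$ fraction of its neighbors in the graph of (P2) is not adjacent to an earlier selected cube. Define three sets:

- $F$ is the set of selected cubes.
- $T$ is the neighborhood of $F$, a fraction $x$ of $\mathsf A_v$.
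- $T'$ is the set of cubes of $\mathsf B_v$ with less than a $d^{-2}$ fraction of their neighbors outside $T$, a fraction $x'$ of $\mathsf B_v$.

Both $T$ and $T'$ are determined by $F$. The configuration avoids $T$, and its part in $\mathsf B_v$ lies in $T'$. Moreover, $xn\ge|F|\,\mathrm e^{cd}/d^2$.

**Claim 1.** *If $x\le2/3$, then $x'\le(1-\frac1{4d})x$.*

Coordinate permutations within the groups act transitively on the edges. Two cubes of $\mathsf A_v$ that differ by a transposition have a common neighbor, because the joint type is positive. So any two cubes of $\mathsf A_v$ are at distance at most $2d$.

Following Babai and Szegedy [3], join two independent uniform cubes of $\mathsf A_v$ by a uniformly random shortest path. It crosses the boundary of $T\cup T'$ with probability at least $2x(1-x)$. By edge transitivity, this boundary contains at least a fraction $x(1-x)/d$ of all edges.

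By the definition of $T'$, the same fraction is at most $x-x'+2x'/d^2$, and $x'(1-d^{-2})\le x$. This proves the claim.

Say that $v$ is in *state A* if $x\le2/3$. Define *state B* by exchanging the roles of the two blocks. Otherwise $v$ is *mixed*.

**Claim 2.** *The configurations on $\mathsf A_v\cup\mathsf B_v$ in state A, in state B, and in the mixed state have total weights at most $2Z_A$, $2Z_B$ and $Z_B$, respectively. For an edge $uv$, the configurations on the four blocks with both vertices in state A have weight at most $4Z_A^2\exp(-h_0\mathrm e^{cd}/2)$.*

By Lemma 14 and Claim 1, a fingerprint $F$ of state A contributes at most
$$Z(\mathsf A_v\setminus T)\,Z(T')\le Z_A\,\mathrm e^{-xn/5d}\le Z_A\exp\big(-|F|\,\mathrm e^{cd}/5d^3\big).$$
There are only $\mathrm e^{O(d)}$ cubes, so the sum over $F$ is at most $2Z_A$. State B is symmetric.

For a mixed vertex, there are $\mathrm e^{o(n)}$ choices of the two fingerprints. Each choice confines the configuration to a third of each block. The weight is thus at most $\mathrm e^{(2/3+o(1))n}\le Z_B$.

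For an edge, (P1) allows the same computation with $Z(\mathsf A_u\cup\mathsf A_v)$ in place of $Z_A^2$. By Lemma 14 and (P3), this is at most $Z_A^2\exp(-h_0\mathrm e^{cd}/2)$. The claim follows.

Now sum over the $3^m$ assignments of states. If the vertices in state A are independent, ignore all conflicts between distinct vertices. Otherwise, keep the conflicts along one edge with both ends in state A, and note that $h_0\mathrm e^{cd}/2>hm$. This gives $Z(\mathbb V)\le6^mZ_B^m\mathrm e^{h\alpha(\Gamma)}$. Since $m=o(h)$, the lemma follows. ∎

*Proof of Theorem 2.* Suppose that the algorithm exists, and amplify its success probability by taking medians. As $t_B$ grows, $\ln Z_B$ increases from $0$ to more than $\ln Z_A$, and it is $1$-Lipschitz in the mass of the block. We run the algorithm on single blocks for $O(n)$ values of $t_B$. This finds a value with $h\in[h_0,2h_0]$, together with estimates of $\ln Z_A$ and $\ln Z_B$ up to additive constants.

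One more call estimates $\ln Z(\mathbb V)$. By Lemma 15, $\alpha(\Gamma)$ is the integer nearest to the resulting estimate of
$$\frac{\ln Z(\mathbb V)-m\ln Z_B}h .$$
Since $d=O(\log m)$, the input lengths, the masses and $2^d$ are all polynomial in $m$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [10]. ∎
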